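# Weighing Highly Connected Mechanical Systems, Factorization into Free Positive Operators, and the Ambiguity of the Quasi-Hermitian Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unforced small oscillations of a mechanical system depend on its mass matrix $M$ and stiffness matrix $K$ only through the quasi-hermitian matrix $H=M^{-1}K$. This leaves one unknown mass for every normal mode. We ask whether the ambiguity survives when $M$ and $K$ are independent, as in the Feinberg–Riser model of highly connected systems. We work in the infinite-size limit, with $M^{-1}$ and $K$ free, positive and bounded, and $M$ bounded. We assume only that there are no zero modes and that neither operator is a scalar. We prove that $H$ then comes from at most two such pairs, up to a common scale, and we give a reconstruction formula. The eigenvalues of $H$ give the product of the two $S$-transforms, and the non-orthogonality of its eigenvectors gives their sum. A second pair exists exactly when $K$ is invertible and the normalized laws of $M^{-1}$ and $K$ are distinct and either both two-point laws or both free generalized inverse Gaussian laws (in an enlarged parameter range) of the same index. Gapless systems, including the Feinberg–Riser model, are therefore determined up to scale. For complex $N\times N$ matrices with a known log-concave joint density, we also show that $H$ determines $M$ to relative accuracy $O(\sqrt{\log N/N})$ with high probability.

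## I. INTRODUCTION

### A. What Small Oscillations Reveal

Suppose we watch a mechanical system vibrate near a stable equilibrium, without touching it. Its motion obeys $M\ddot{\mathbf x}+K\mathbf x=0$, with positive-definite $N\times N$ matrices $M$ and $K$. All we can learn is the matrix $H=M^{-1}K$, that is, its eigenvalues $\omega_j^2$ and its unit eigenvectors $\mathbf A_j$. In terms of these,

$$M^{-1}=\sum_{j=1}^N\frac{\mathbf A_j\mathbf A_j^\dagger}{m_j},\qquad m_j=\mathbf A_j^\dagger M\mathbf A_j .\tag{1}$$

The *modal masses* $m_j$ cannot be observed. Any positive values define, through (1) and $K=MH$, a system with the same motion. Structural engineers usually find them by applying known forces or attaching known masses [1].

### B. The Ambiguity of the Metric

The same problem is familiar in quasi-hermitian quantum mechanics. The relation $H^\dagger M=MH$ makes $M$ a metric for $H$, and (1) lists all the metrics when the spectrum is simple. Scholtz, Geyer and Hahne [2] remove the ambiguity by prescribing further observables.

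Feinberg and Riser [3] modelled systems in which all coordinates are coupled by drawing $M$ and $K$ from independent, unitarily invariant ensembles. For large $N$ these matrices become free, and the spectrum of $H$ follows from $S$-transforms. Their model suggests the converse question. *Among all the metrics of $H$, does freeness of $M$ and $K$ single out the true one?*

The frequencies alone cannot do so, since they give only the product of two $S$-transforms. Free deconvolution accordingly takes one factor as known, or confines both to parametric families [4]. Freeness has been used to separate additive mixtures [5], and matrix products have been studied with known priors [6].

The closest uniqueness results concern a *prescribed* map. Croydon and Sasada [7] found a rational map which preserves both the product and the independence of two generalized inverse Gaussian (GIG) variables. Letac and Wesołowski [8] showed that it characterizes these laws, and extended the direct statement to matrices (see also [9]). Szpojankowski [10] treated the free analogue of its limiting case, the Matsumoto–Yor property. Here neither the laws nor a map are prescribed, and we find all the factorizations.

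### C. Plan of the Paper

In Section II we state the main theorems, compute two-point functions, and reconstruct the metric. In Section III a four-point function identifies the systems that have a second metric. In Section IV we return to finite matrices.

## II. RECOVERING THE METRIC FROM FREENESS

### A. Random Matrix Model and Its Large-$N$ Limit

In the model of [3],

$$K=C_1^\dagger C_1,\qquad M=C_2^\dagger C_2+m_0,\tag{2}$$

where $m_0>0$ and $C_1,C_2$ are independent square complex Ginibre matrices with entry variances $\sigma_K^2/N$ and $\sigma_M^2/N$. Almost surely, the normalized traces of words in $M^{-1}$ and $K$ converge to those of two free operators [11].

We allow general limiting spectra. Let $\mathscr A$ be a von Neumann algebra with a faithful normal tracial state $\tau$, and put $\|x\|_2^2=\tau(x^\dagger x)$. A **free factorization** of $H\in\mathscr A$ is a representation $H=ab$ in which $a,b\in\mathscr A$ are positive and free, $a$ is invertible, and $\tau(a)=1$. Thus $a=M^{-1}$ and $b=K$, and the last condition fixes the unit of mass. We assume throughout that

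$$H\neq H^\dagger,\qquad \ker H=0,\qquad \tau(H)=1 .\tag{3}$$

The first condition says that neither $a$ nor $b$ is a scalar. The second excludes zero modes but allows the spectrum to reach zero. It is needed because, if $b$ were a projection, $ab$ would not contain the block $(1-b)a(1-b)$. The third fixes the unit of time, and gives $\tau(b)=1$.

**Theorem 1.** *Let $H=ab$ be a free factorization satisfying (3).*

1. *The numbers $\tau(H^n)$ and $\tau(H^nH^\dagger)$ determine the laws of $a$ and $b$ as an unordered pair.*
2. *The operator $H$ and the law of $a$ determine $a$, by formula (14) below. Both $a$ and $b$ lie in the von Neumann algebra generated by $H$.*
3. *There is at most one other free factorization of $H$, and in it the two laws are exchanged. There is none if $b$ is not invertible.*

For $c>1$ and real $\lambda$, consider the measure

$$\gamma_{\lambda,c}(dx)=\frac{(\kappa_+x+\kappa_-)\sqrt{2cx-x^2-1}}{2\pi x^2}\,dx,\qquad \kappa_\pm=\frac1{c-1}\pm\frac{\lambda}{c+1},\tag{4}$$

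on the interval where the root is real. When $\kappa_\pm>0$ it is the free GIG law of index $\lambda$ [12,13]. It remains a probability measure in the larger range $|\lambda|\le\left(\frac{c+1}{c-1}\right)^{3/2}$.

**Theorem 2.** *Under the same hypotheses, a second free factorization exists if and only if $b$ is invertible, the laws of $a$ and $b$ differ, and one of the following holds:*

- *both laws are supported on two points;*
- *they are dilations of $\gamma_{\lambda,c}$ and $\gamma_{\lambda,c'}$, with the same $\lambda$.*

### B. Free Probability Theory

For small $z$ define

$$R=(1-zab)^{-1},\quad \tilde R=(1-zba)^{-1},\quad G=Ra=a\tilde R,\quad F=bR=\tilde Rb,$$

$$u=\tau(R)-1,\quad p=\tau(G),\quad q=\tau(F),\quad P=zp,\quad Q=zq .$$

Since $u=z+O(z^2)$, we may use $u$ as the variable. Exchanging $a$ with $b$ fixes $u$ and exchanges $R,G,p,P$ with $\tilde R,F,q,Q$.

Our tool is Voiculescu's liberation derivation [14]. It acts on polynomials in $a,b$ by

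$$\delta a=0,\qquad \delta b=b\otimes1-1\otimes b,\qquad \delta(xy)=\delta x\,(1\otimes y)+(x\otimes1)\,\delta y .$$

Freeness implies the Ward identity

$$(\tau\otimes\tau)\,\delta W=0\quad\text{for every }W.\tag{5}$$

Indeed, it suffices to take an alternating product $W=x_1\cdots x_n$ of centred polynomials in $a$ and in $b$. Then $\delta W$ is a signed sum of terms $x_1\cdots x_k\otimes x_{k+1}\cdots x_n$, each with a traceless factor. We apply (5) to power series in $z$, using

$$\begin{aligned}\delta R&=(R-1)\otimes R-zG\otimes F,\\ \delta\tilde R&=zF\otimes G-\tilde R\otimes(\tilde R-1),\\ \delta G&=(R-1)\otimes G-G\otimes(\tilde R-1).\end{aligned}\tag{6}$$

The choice $W=a^kR$ gives $(1+u)\,\tau(a^kR-a^k)=Q\,\tau(a^{k+1}R)$. By iteration, $u=\sum_{k\ge1}\tau(a^k)w^k$ with $w=Q/(1+u)$. By the definition of the $S$-transform, and by symmetry, we recover the standard relations

$$Q=uS_a(u),\qquad P=uS_b(u),\qquad pQ=qP=u(1+u).\tag{7}$$

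Now take several points $z_i$. A subscript $i$ denotes evaluation at $z_i$, and $f_{ij}=f_i-f_j$. We write $[f]_{ij}=f_{ij}/u_{ij}$, $[f]_{ijk}$, and so on, for divided differences with respect to $u$. For a set $I$ of indices let

$$\alpha(I)=\tau\Big(a\prod_{i\in I}R_i\Big),\qquad \beta(I)=\tau\Big(b\prod_{i\in I}R_i\Big).$$

The resolvent identity $z_{ij}R_iR_j=z_iR_i-z_jR_j$ gives $\alpha(ij)=P_{ij}/z_{ij}$ and $\beta(ij)=Q_{ij}/z_{ij}$.

For $W=G_1G_2$ and $W=R_1\tilde R_2$, (5) reads

$$u_{12}\,\tau(G_1G_2)=p_1\tau\big((\tilde R_1-1)G_2\big)-p_2\tau\big(G_1(R_2-1)\big)=P_{12}\,\frac{p_{12}}{z_{12}},$$

$$u_{12}\,\tau(R_1\tilde R_2)=P_1\tau(F_1\tilde R_2)-P_2\tau(R_1F_2)=P_{12}\,\beta(12).$$

Thus the two-point functions are

$$\Gamma(12):=\tau(G_1G_2)=\frac{P_{12}\,p_{12}}{u_{12}z_{12}},\qquad C(12):=\tau(R_1\tilde R_2)=\frac{P_{12}\,Q_{12}}{u_{12}z_{12}}.\tag{8}$$

Invertibility of $a$ was not used in this subsection.

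### C. Analytical Derivation of the Two Spectra

The function $C$ generates the eigenvector overlaps of Chalker and Mehlig [15]. By (7), $z(1+u)=uS_aS_b$, so that $\tau(R_1R_2)=(uS_aS_b)_{12}/z_{12}$. Subtracting this from (8),

$$\tau\big(R_1(\tilde R_2-R_2)\big)=\frac{u_1u_2\,(S_a)_{12}(S_b)_{12}}{u_{12}z_{12}}.$$

Take the term linear in $z_2$, and recall that $S_a(0)=S_b(0)=1$. We obtain

$$S_aS_b=\frac{z(1+u)}{u},\qquad (S_a-1)(S_b-1)=z\,\tau\big((1-zH)^{-1}(H^\dagger-H)\big).\tag{9}$$

The first equation is the multiplication law used in [3]. The second supplies the sum $S_a+S_b$. Hence $S_a$ and $S_b$ are the roots of a quadratic whose coefficients depend only on the numbers $\tau(H^n)$ and $\tau(H^nH^\dagger)$. Power series form an integral domain, so there are no other roots. This proves part 1 of Theorem 1.

### D. Eigenvectors and Their Modal Masses

Let $h=a^{1/2}ba^{1/2}$, so that $H=a^{1/2}ha^{-1/2}$. Its law $\varrho$ has no atom at zero. Let $\bar a(h)$ be the orthogonal projection of $a$ onto functions of $h$. By (7), $\bar a$ is determined by

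$$\int\frac{\bar a(x)\,d\varrho(x)}{1-zx}=p=\frac{1+u}{S_a(u)}.\tag{10}$$

Physically, $\bar a(x)$ is the average of $1/m_j$ over modes with $\omega_j^2\approx x$. Such averages are known from covariance estimation [16,17].

We need to know that individual modes do not fluctuate about this average. The individual values are encoded in

$$E(y)=\lim_{T\to\infty}\frac1T\int_0^Te^{-ith}\,y\,e^{ith}\,dt .$$

This limit exists in $\|\cdot\|_2$ and is the conditional expectation onto the commutant of $h$. The following lemma is related to the maximal abelian property of radial subalgebras [18], but requires no regularity of the laws.

**Lemma 1.** *$E(a)=\bar a(h)$, and $E(a^{-1})$ is also a function of $h$.*

*Proof.* Put $r_i=(1-z_ih)^{-1}$, so that $G_i=a^{1/2}r_ia^{1/2}$. The formula for $\Gamma$ becomes

$$\tau(r_1ar_2a)\,\tau(r_1r_2h)=\tau(r_1r_2a)\,\tau(r_1r_2ha).\tag{11}$$

By homogeneity and analytic continuation, (11) holds for $r_{1,2}=(s\pm i\eta-h)^{-1}$, with $s$ real and $\eta>0$.

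Define a positive measure $\nu$ on the plane by $\int f(x)g(y)\,d\nu=\tau(f(h)ag(h)a)$. Its mass on the diagonal is $\|E(a)\|_2^2$. Let $k_\eta$ be the Poisson kernel, and set

$$T_\eta f=\frac{k_\eta*(xf\varrho)}{k_\eta*(x\varrho)} .$$

Divide (11) by $\tau(r_1r_2h)$, multiply by $\eta/\pi$, and integrate over $s$:

$$\int\frac{2\eta\,d\nu(x,y)}{2\eta+i(x-y)}=\iint \bar a(x)\,T_\eta\bar a(s)\,k_\eta(s-x)\,ds\,d\varrho(x).\tag{12}$$

As $\eta\to0$ the left side tends to $\|E(a)\|_2^2$. For the right side, we claim that

$$\iint|T_\eta f(s)-f(x)|\,k_\eta(s-x)\,x\,ds\,d\varrho(x)\to0\qquad\text{for } f\in L^1(x\varrho).\tag{13}$$

The left side of (13) is a seminorm in $f$, bounded by $2\|f\|_{L^1(x\varrho)}$. We may therefore take $f$ bounded and continuous on $\mathbb R$. Inserting $f(s)$ then bounds it by $2\iint|f(s)-f(x)|\,k_\eta(s-x)\,x\,ds\,d\varrho$, which tends to zero.

For $f=\bar a$ the weight $x$ in (13) may be dropped, because $\bar a$ and $T_\eta\bar a$ are bounded by $\|a\|$ and $\varrho(\{0\})=0$. So (12) gives $\|E(a)\|_2=\|\bar a(h)\|_2$. Since $\bar a(h)$ is an orthogonal projection of $E(a)$, the two are equal.

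This argument used only that $a$ and $b$ have trivial kernels, so it also applies with their roles exchanged. Write $b^{1/2}a^{1/2}=vh^{1/2}$ with $v$ unitary. Then

$$b^{1/2}ab^{1/2}=vhv^\dagger,\qquad b=vh^{1/2}a^{-1}h^{1/2}v^\dagger .$$

Hence $hE(a^{-1})$ is a function of $h$, and so is $E(a^{-1})$. ∎

### E. Reconstruction of the Metric

Following Sz.-Nagy [19], we build one metric from $H$ alone:

$$M_0=\lim_{T\to\infty}\frac1T\int_0^Te^{-itH^\dagger}e^{itH}\,dt=a^{-1/2}E(a)\,a^{-1/2}.$$

For matrices, this is the metric in which all $m_j=1$.

Next, take polynomials $f_n\to\bar a$ in $L^2(\varrho)$. Then $f_n(H)$ converges in $\|\cdot\|_2$ to $a^{1/2}\bar a(h)a^{-1/2}$, which we call $\bar a(H)$. Lemma 1 gives

$$\boxed{\,M^{-1}=a=\bar a(H)\,M_0^{-1}\,}\tag{14}$$

By (10), the right side depends only on $H$ and on the law of $a$. Both its factors lie in the von Neumann algebra generated by $H$. This proves part 2 of Theorem 1.

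By parts 1 and 2, any other free factorization $H=a'b'$ has the two laws exchanged, and there is at most one such. Since $a'$ is invertible and has the law of $b$, this requires $b$ to be invertible. Theorem 1 is proved. ∎

## III. THE SYSTEMS WITH A SECOND METRIC

If a second factorization exists, then $H=a'b'$ has the same $*$-moments as $ba=H^\dagger$. The function $C$ is symmetric in $a$ and $b$, so it cannot test this. We use instead

$$\chi=\tau(R_1\tilde R_2R_3\tilde R_4)-\tau(\tilde R_1R_2\tilde R_3R_4),$$

which must then vanish.

### A. The Four-Point Function

Introduce the row vectors

$$\mathbf r_i=(1,p_i,Q_i,q_i,P_i),\qquad \mathbf d_I=(0,[p]_I,[Q]_I,0,0).$$

**Lemma 2.** *With $\mathcal Z=z_1z_2z_3z_4/(z_{12}z_{23}z_{34}z_{41})$,*

$$\chi=\mathcal Z\,\det(\mathbf r_1,\mathbf r_2,\mathbf r_3,\mathbf r_4,\mathbf d_{1234}).\tag{15}$$

*Proof. Step 1: three points.* Let $X(0|12)=\tau(\tilde R_2G_0R_1)$, and let $Y(0|12)=\tau(R_2F_0\tilde R_1)$ be its image under $a\leftrightarrow b$. By the resolvent identity, $\tau(G_2G_0R_1)$ and $\tau(\tilde R_2G_0G_1)$ both equal $(z_1\Gamma(01)-z_2\Gamma(02))/z_{12}$. Therefore (5) with $W=\tilde R_2G_0R_1$ gives

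$$u_{12}X(0|12)=Q_{12}\frac{z_1\Gamma(01)-z_2\Gamma(02)}{z_{12}}+\alpha(02)C(01)-\alpha(01)C(02).$$

Here $\Gamma(0i)=\alpha(0i)[p]_{0i}$ and $C(0i)=\alpha(0i)[Q]_{0i}$. The Leibniz rule for $[pQ]_{012}=1$ reads

$$[p]_{01}[Q]_{12}=1-p_0[Q]_{012}-Q_2[p]_{012},$$

and likewise with $1\leftrightarrow2$. Substituting, we find $X(0|12)=\alpha(012)+\hat X(0|12)$, where

$$\hat X(0|12)=\big(\alpha(01)\alpha(02)-p_0\alpha(012)\big)[Q]_{012}+\frac{z_1z_2}{z_{12}}\big(\alpha(02)q_1-\alpha(01)q_2\big)[p]_{012}.$$

This is symmetric in $1,2$. Similarly $Y(0|12)=\beta(012)+\hat Y(0|12)$.

*Step 2: determinant form.* Put $\mathbf e_i=(0,1,0,0,z_i)$ and $\mathbf f_i=(0,0,z_i,1,0)$. Subtract $z_0$ times the fourth column from the third, and then the first row from the next two. This gives

$$\det(\mathbf r_0,\mathbf r_1,\mathbf r_2,\mathbf f_0,\mathbf d_{012})=\begin{vmatrix}p_{10}&z_{10}q_1&P_{10}\\p_{20}&z_{20}q_2&P_{20}\\ [p]_{012}&[Q]_{012}&0\end{vmatrix}=\frac{z_{01}z_{02}z_{12}}{z_0z_1z_2}\,z_0\hat X(0|12).\tag{16}$$

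The last equality uses $P_{i0}=z_{i0}\alpha(0i)$ and $z_ip_{i0}=z_{i0}(\alpha(0i)-p_0)$.

The exchange $a\leftrightarrow b$ is an even permutation of the columns. It turns $\mathbf f_0$ into $\mathbf e_0$, and $\mathbf d_{012}$ into $[\mathbf r]_{012}-\mathbf d_{012}$. Since $[\mathbf r]_{012}$ is a combination of the first three rows,

$$\det(\mathbf r_0,\mathbf r_1,\mathbf r_2,\mathbf e_0,\mathbf d_{012})=-\frac{z_{01}z_{02}z_{12}}{z_0z_1z_2}\,z_0\hat Y(0|12).\tag{17}$$

*Step 3: four points.* For $W=R_1\tilde R_2R_3\tilde R_4$, (5) gives

$$\begin{aligned}u_{14}\tau(W)={}&\alpha(14)\big(z_1Y(1|23)-z_4Y(4|23)\big)-z_2\beta(12)X(2|34)+z_3\beta(34)X(3|12)\\&+C(12)\,\tau\big((\tilde R_2-1)R_3\tilde R_4\big)-C(34)\,\tau\big(R_1\tilde R_2(R_3-1)\big).\end{aligned}$$

The resolvent identity expresses the second line through $C$ alone, so that line is invariant under $a\leftrightarrow b$. For $\{i,j,k,l\}=\{1,2,3,4\}$ set

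$$Z(i,j)=z_i\big(\alpha(ij)Y(i|kl)-\beta(ij)X(i|kl)\big).$$

Subtracting the exchanged equation, we get

$$u_{14}\,\chi=\big(Z(1,4)-Z(3,4)\big)-\big(Z(4,1)-Z(2,1)\big).\tag{18}$$

We may replace $X,Y$ by $\hat X,\hat Y$ in (18). Indeed, the difference is

$$z_{13}\big(\alpha(134)\beta(123)-\beta(134)\alpha(123)\big)-z_{42}\big(\alpha(124)\beta(234)-\beta(124)\alpha(234)\big).$$

The product of the three resolvents other than $R_i$ is $R_1R_2R_3R_4(1-z_iH)$. So the pair $(\alpha,\beta)$ for that triple has the form $\mathbf v-z_i\mathbf w$, with $\mathbf v,\mathbf w\in\mathbb C^2$ independent of $i$. The difference is therefore $(z_{13}z_{24}-z_{42}z_{31})\det(\mathbf v,\mathbf w)=0$.

*Step 4: assembling the determinant.* One checks component by component that

$$z_{13}z_4\mathbf r_4=z_{43}z_1\mathbf r_1-z_{41}z_3\mathbf r_3+z_{41}z_{43}\big(\alpha(14)\mathbf e_1+\beta(14)\mathbf f_1-\alpha(34)\mathbf e_3-\beta(34)\mathbf f_3\big).$$

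Insert this in $\det(\mathbf r_1,\dots,\mathbf r_4,\mathbf d_{123})$ and use (16) and (17). The first bracket of (18), with hats, becomes $\mathcal Z\det(\mathbf r_1,\dots,\mathbf r_4,\mathbf d_{123})$. Reversing the order of the four labels shows that the second bracket is the same expression with $\mathbf d_{234}$. Finally, $\mathbf d_{123}-\mathbf d_{234}=u_{14}\mathbf d_{1234}$. ∎

### B. Solving the Equation $\chi=0$

Assume that $a$ and $b$ are invertible, that their laws differ, and that $\chi=0$. We show that they are among the pairs of Theorem 2. Consider the spaces of functions of $u$

$$V_a=\operatorname{span}(1,p,Q),\qquad V_b=\operatorname{span}(1,q,P).$$

**Lemma 3.** *Suppose that $\theta_1u+\theta_2u^2=c_0+c_1p+c_2Q$, with real coefficients not all zero.*

1. *If $\theta_2=0$, then $a$ has a two-point law and $\theta_1\ne0$. In particular $\dim V_a=3$.*
2. *If $\theta_2\ne0$, then the law of $a$ is a dilation of some $\gamma_{\lambda,c}$, with $1+\lambda=\theta_1/\theta_2$.*

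*Proof.* Let $g(x)=\tau((x-a)^{-1})$. With $x=1/w$, the derivation of (7) gives $u=xg-1$, $p=xu$ and $Q=g$.

If $\theta_2=0$, the relation becomes $(c_1x^2-\theta_1x+c_2)g=c_1x-c_0-\theta_1$. The law is then carried by the roots of a nonzero polynomial of degree at most two. Since $a$ is not a scalar, there are two positive roots, and so $\theta_1\neq0$.

Now let $\theta_2=1$ and $\theta_1=1+\lambda$. Completing the square shows that

$$s(x)=2x^2g(x)-c_1x^2+(\lambda-1)x-c_2$$

satisfies $s^2=\Pi$, a real polynomial of degree at most four. The law is therefore absolutely continuous, with density $-\operatorname{Im}s(x+i0)/2\pi x^2$ on the set $\{\Pi<0\}$.

If this set had two components, exactly two roots of $\Pi$ would separate them, and the density would change sign. So it is one interval, and after a dilation its endpoints are the roots of $x^2-2cx+1$. Off the interval $s$ is analytic, so any root of $\Pi$ there is double. Hence

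$$s=-(\kappa_+x+\kappa_-)\sqrt{x^2-2cx+1}$$

for some real $\kappa_\pm$, where the root behaves like $x$ at infinity. Comparing the coefficients of $x$ at infinity and at zero gives $\kappa_+c-\kappa_-=\lambda+1$ and $\kappa_+-\kappa_-c=\lambda-1$. This is (4). ∎

Let $\Phi_a=\det[1,p,Q,u]$ and $\Psi_a=\det[1,p,Q,u^2]$, with rows evaluated at $u_1,\dots,u_4$. Define $\Phi_b,\Psi_b$ in the same way from $1,q,P$.

By (15), the five rows $\mathbf r_1,\dots,\mathbf r_4,\mathbf d_{1234}$ have a common null vector $(c_0,\dots,c_4)\neq0$. Thus at the four points $c_1p+c_2Q$ and $-c_3q-c_4P$ agree, up to constants, with one polynomial $\theta_1u+\theta_2u^2$. If $(\theta_1,\theta_2)\ne0$, then $\theta_1\Phi+\theta_2\Psi=0$ for both $a$ and $b$. Otherwise one of the pairs $(\Phi,\Psi)$ vanishes. In either case

$$\Phi_a\Psi_b=\Psi_a\Phi_b .\tag{19}$$

Suppose that $V_a$ contains a nonzero polynomial $\theta=\theta_1u+\theta_2u^2$, which we may take to be real. By Lemma 3, $V_a$ cannot contain both $u$ and $u^2$, so $\Phi_a$ and $\Psi_a$ do not both vanish identically. Then (19) gives $\theta_1\Phi_b+\theta_2\Psi_b\equiv0$, that is, $\theta\in V_b$. Lemma 3 now yields the two alternatives of Theorem 2. The same holds with $a$ and $b$ exchanged.

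It remains to rule out the case in which $u$ and $u^2$ are linearly independent modulo $V_a$, and also modulo $V_b$.

*Step 1: $\Phi_b/\Phi_a$ factorizes.* Fix $u_3\neq u_4$. For a function $f$, let $f^\flat$ be $f$ minus the combination of $1$ and $Q$ that agrees with $f$ at these two points. Column operations give

$$(\Phi_a,\Psi_a)=\text{const}\cdot p^\flat(u_1)\,p^\flat(u_2)\,\big(\boldsymbol\xi_a(u_2)-\boldsymbol\xi_a(u_1)\big),\qquad \boldsymbol\xi_a=\frac{(u^\flat,(u^2)^\flat)}{p^\flat},$$

and similarly for $b$. By the assumed independence, the plane curve $\boldsymbol\xi_a$ does not lie on a line.

Equation (19) says that corresponding chords of $\boldsymbol\xi_a$ and $\boldsymbol\xi_b$ are parallel. The three sides of a nondegenerate triangle must be scaled by the same factor, so all chords are. Hence $\partial_1\partial_2\log(\Phi_b/\Phi_a)=0$. The ratio is symmetric in its four variables, and therefore

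$$\Phi_b/\Phi_a=\Psi_b/\Psi_a=\prod_{i=1}^4\phi(u_i)$$

for some meromorphic function $\phi$.

*Step 2: $V_a=V_b$.* In terms of exterior products of functions, Step 1 says that

$$1\wedge q\wedge P\wedge\theta=\phi\wedge\phi p\wedge\phi Q\wedge\phi\theta\qquad(\theta=u,\ u^2).$$

A nonzero exterior product determines the span of its factors. Intersecting the two spans gives $V_b=\phi V_a$. The same equations then give a constant $k$ such that $(\phi-k)u$ and $(\phi-k)u^2$ lie in $V_b$. Also $\phi-k\in V_b$.

If $\phi\not\equiv k$, these three functions span $V_b$. Then $1=(\phi-k)d$, $q=n_1/d$ and $P=n_2/d$, with $d,n_1,n_2$ polynomials of degree at most two. The relation $qP=u(1+u)$ forces $\deg d\le1$. But then $u=(\phi-k)ud\in V_b$, contrary to assumption. So $\phi$ is constant and $V_a=V_b$.

*Step 3: contradiction.* We now have constants such that

$$q=k_0+k_1p+k_2zq,\qquad zp=l_0+l_1p+l_2zq .$$

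As a linear system for $p,q$, this has determinant $\pm\big((1-k_2z)(z-l_1)-k_1l_2z\big)$. If the determinant vanishes identically, then $l_1=0$ and $P=l_0+l_2Q$. Both $P$ and $Q$ are $u+O(u^2)$, so $P=Q$ and the two laws coincide, which was excluded.

Otherwise $p$ is rational in $z$. By (10), $h$ then has finite spectrum, with spectral projections $e_j$. Note that $q=\tau(a^{-1}h(1-zh)^{-1})$. Comparing double poles in $zpq=u(1+u)$ gives

$$\tau(e_ja)\,\tau(e_ja^{-1})=\tau(e_j)^2 .$$

This is the equality case of the Cauchy–Schwarz inequality, so $ae_j$ is a multiple of $e_j$. Then $a$ commutes with $h$ and $H=H^\dagger$, contradicting (3).

This proves the necessity in Theorem 2. It also tells us which root of (9) belongs to $a$ when the laws differ and are not exceptional. For a gapless system it is the root whose law is supported away from zero. Otherwise $\chi\not\equiv0$, and the wrong choice gives the wrong sign in (15).

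### C. Existence of the Second Metric

It suffices to show that $ab$ and $ba$ have the same $*$-moments. In that case there is a trace-preserving automorphism $\vartheta$ of the von Neumann algebra generated by $H$, with $\vartheta(H^\dagger)=H$. This algebra contains $a$ and $b$ by Theorem 1. So $H=\vartheta(b)\vartheta(a)$ is a free factorization, and it is a new one when the laws differ.

For two-point laws, $a$ and $b$ are affine functions of two projections. They therefore decompose into blocks of size at most two [20]. A $2\times2$ matrix $x$ is determined up to unitary equivalence by $\operatorname{Tr}x$, $\operatorname{Tr}x^2$ and $\operatorname{Tr}x^\dagger x$. These agree for $ab$ and $ba$ in every block, which proves the claim.

For the laws (4) we use the complex version of the matrix property in [8], which is transparent in terms of modal masses. For positive-definite complex matrices write $M=LL^\dagger$ and $K=L\Lambda L^\dagger$, with $\Lambda$ diagonal. Polar decomposition and the Weyl integration formula give

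$$dM\,dK\propto|\det L|^{2N}\,dL\;\Delta(\Lambda)^2\,d\Lambda ,$$

where $\Delta$ is the Vandermonde determinant. The columns of $L$ are $\sqrt{m_j}\,\mathbf B_j$, where $\mathbf B_j$ is the basis dual to $\mathbf A_j$. The matrix $H$ fixes $\Lambda$ and the directions of these columns. Hence, for some measure $\sigma$,

$$dM\,dK=\prod_jm_j^{2N-1}dm_j\;d\sigma(H).\tag{20}$$

Since $da=(\det M)^{-2N}dM$, the measure $da\,db$ contains the modal masses only through $\prod_j dm_j/m_j$. It is therefore preserved by every map

$$(a,b)\mapsto\big(f(H)\,a,\ b\,f(H)^{-1}\big),\qquad f>0,\tag{21}$$

because such a map fixes $H$ and divides $m_j$ by $f(\omega_j^2)$.

For positive $\kappa_\pm,\kappa'_\pm$, give $a$ and $b$ the product density proportional to

$$(\det ab)^{(\lambda-1)N}\exp\big(-N\operatorname{Tr}(\kappa_+a+\kappa_-a^{-1}+\kappa_+'b+\kappa_-'b^{-1})\big).$$

The trace in the exponent equals

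$$\operatorname{Tr}\big((\kappa_++\kappa'_-H^{-1})a+a^{-1}(\kappa_-+\kappa'_+H)\big).$$

With $f(x)=(\kappa_+x+\kappa'_-)/(\kappa'_+x+\kappa_-)$, the map (21) exchanges primed and unprimed parameters. So $ab$ and $ba$ have the same distribution for every $N$.

As $N\to\infty$, the eigenvalue distributions converge almost surely to $\gamma_{\lambda,c}$ and $\gamma_{\lambda,c'}$ [12,13]. The norms stay bounded because the potentials are confining, and the matrices become free by unitary invariance [11]. This proves the equality of $*$-moments on a nonempty open set of parameters.

Each $*$-moment of $ab$ is a polynomial in the moments of (4), and these are real-analytic in $(\lambda,c,c')\in\mathbb R\times(1,\infty)^2$. The equality therefore holds for all parameters, and it is unaffected by dilations. Theorem 2 is proved. ∎

## IV. WEIGHING FINITE SYSTEMS

### A. Modal Masses of Large Matrices

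For matrices, let $\tau=\frac1N\operatorname{Tr}$. We say that $(M_N,K_N)$ *converges to* $(a,b)$ if $M_N^{\pm1}$ and $K_N$ are bounded in norm and all mixed moments of $(M_N^{-1},K_N)$ converge to those of $(a,b)$.

**Theorem 3.** *Let $(M_N,K_N)$ converge to a free factorization satisfying (3).*

1. *For every continuous function $f$, with a constant that depends only on the norm bounds,*
$$\limsup_{N\to\infty}\Big\|M_N^{-1}-\sum_jf(\omega_j^2)\,\mathbf A_j\mathbf A_j^\dagger\Big\|_2\le\text{const}\cdot\|f-\bar a\|_{L^2(\varrho)} .$$
2. *Suppose that $(a,b)$ is not one of the pairs of Theorem 2. Let $(M_N',K_N')$ also converge to some free factorization, with $\|H_N-H_N'\|_2\to0$. Then $\|M_N-M'_N\|_2\to0$.*

In degenerate eigenspaces the $\mathbf A_j$ are taken orthonormal. The sum does not depend on this choice, so we may take them $M_N$-orthogonal as well.

*Proof.* The vectors $\mathbf v_j=M_N^{1/2}\mathbf A_j/\sqrt{m_j}$ are orthonormal eigenvectors of $h_N$, and $\mathbf v_j^\dagger a_N\mathbf v_j=1/m_j$. Form the measure $\nu$ of Lemma 1 from $a_N-f(h_N)$ in place of $a$. Its mass on the diagonal is at least $\frac1N\sum_j|1/m_j-f(\omega_j^2)|^2$. These measures converge weakly, and the diagonal is closed. Lemma 1 therefore gives

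$$\limsup_{N\to\infty}\frac1N\sum_j\Big|\frac1{m_j}-f(\omega_j^2)\Big|^2\le\|f-\bar a\|_{L^2(\varrho)}^2 .\tag{22}$$

The matrix in part 1 equals $a_N^{1/2}\sum_j(1-m_jf(\omega_j^2))\mathbf v_j\mathbf v_j^\dagger\,a_N^{1/2}$, and $m_j\le\|M_N\|$. Part 1 follows.

For part 2, any subsequence has a further subsequence along which the four matrices converge jointly in moments. In the limiting tracial algebra $ab=a'b'$, so $a=a'$ by Theorem 2. ∎

The model (2) is gapless, so both parts apply after a change of units. Its modal masses are explicit. In the original units $S_b=1/(\sigma_K^2(1+u))$. With $G_H(\zeta)=\int d\varrho(x)/(\zeta-x)$, equation (7) gives

$$\int\frac{\bar a(x)\,d\varrho(x)}{\zeta-x}=\frac1{\sigma_K^2}\Big(1-\frac1{\zeta G_H(\zeta)}\Big).$$

Take imaginary parts on the cut and use (22). Almost surely, in mean square over the modes,

$$m_j\simeq\sigma_K^2\,\omega_j^2\,\big|G_H(\omega_j^2-i0)\big|^2 ,\tag{23}$$

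where $G_H$ solves the cubic equation of [3]. The right side is the reciprocal of the Ledoit–Péché function [16] at aspect ratio one. Inserted in (1), it recovers the whole mass matrix from the motion.

### B. Log-Concave Ensembles

If the ensemble is known, all the modal masses can be found at once, with a rate.

**Theorem 4.** *Let the positive-definite complex $N\times N$ matrices $M,K$ have a log-concave joint density. Define $\hat M$ by (1), with $m_j$ replaced by $\hat m_j=\exp\mathbb E(\log m_j\,|\,H)$. Then, for $0<\epsilon\le2$,*

$$\mathbb P\big(e^{-\epsilon}\hat M\le M\le e^{\epsilon}\hat M\big)\ge1-2Ne^{-N\epsilon^2/4}.$$

*Proof.* Given $H$, both $M=\sum_jm_j\mathbf B_j\mathbf B_j^\dagger$ and $K=\sum_jm_j\omega_j^2\mathbf B_j\mathbf B_j^\dagger$ are linear in the $m_j$. Marginals of log-concave functions are log-concave [21]. By (20), each $m_j$ therefore has a conditional density $t^{2N-1}g(t)$ with $g$ log-concave.

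For such $g$, the function $s\mapsto\Gamma(s)^{-1}\int_0^\infty t^{s-1}g(t)\,dt$ is log-concave on $s\ge1$, where $\Gamma$ now denotes Euler's function. This is the reverse Lyapunov inequality, which we use as in [22]. Bound its logarithm by the tangent at $s=2N$, and use $(\log\Gamma)''\le2/N$ on $[N,\infty)$. This gives

$$\mathbb E\big((m_j/\hat m_j)^\theta\,\big|\,H\big)\le e^{\theta^2/N}\qquad(|\theta|\le N).$$

Apply Markov's inequality with $\theta=\pm N\epsilon/2$ and sum over $j$. ∎

The density of the model (2) is the exponential of a linear function on the convex set $\{M>m_0,\ K>0\}$, so the theorem applies.

For $m_0=0$, (20) shows that the $m_j$ are conditionally independent gamma variables of shape $2N$. The largest of their $N$ relative fluctuations is of order $\sqrt{\log N/N}$. No function of $H$ can therefore improve the rate over the whole class of log-concave ensembles.

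*Summary.* A quasi-hermitian matrix has at least one free parameter per eigenvalue in its metric. In the infinite-size limit, for bounded systems without zero modes and with $H\ne H^\dagger$, freeness of mass and stiffness leaves only an overall scale and at most one discrete alternative. The alternative occurs precisely for distinct two-point laws and for distinct laws (4) of equal index, and never for a gapless system. The reconstruction uses the overlaps of the eigenvectors, which a hermitian $H$ would not supply. We have not treated unbounded operators, and we have obtained a rate of convergence only when the ensemble is known.
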